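\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Short Proof for Unbiased Derivative Estimation\\ of Stationary Means of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang and Rhee constructed a coupling estimator for the derivative of the stationary mean of a parametrized Markov chain.
Their main theorem says that it is unbiased, that its second moment and expected cost are finite, and that its bias correction vanishes as the burn-in grows.
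We give a short, self-contained proof.
A one-step recursion for the Lyapunov function of two chains up to their meeting controls every infinite sum in the argument.
No ergodic theorem, martingale inequality or differentiability criterion is quoted.
The proof needs fewer moments than the original, and it establishes the existence of the derivative along the way.
\end{abstract}

\section{Introduction}
Let $P(\theta)$ be a family of Markov kernels on a general state space $\mathcal X$, indexed by a real parameter $\theta$, and let $\pi(\theta)$ be the invariant distribution of $P(\theta)$.
A performance function $f:\mathcal X\to\mathbb R$ has stationary mean $\gamma(\theta):=\int f\,d\pi(\theta)$.
The quantity to be estimated is its sensitivity at a given parameter $\theta_0$,
\begin{equation}\label{eq:goal}
    \gamma'(\theta_0)=\lim_{\eta\to0}\frac{\gamma(\theta_0+\eta)-\gamma(\theta_0)}{\eta}.
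\end{equation}
Wang and Rhee \cite{WR} estimate \eqref{eq:goal} from coupled copies of the chain, all simulated at $\theta_0$.
The purpose of this paper is to simplify the proof of their main result, \cite[Theorem 4]{WR}, which establishes the validity of that estimator.

Two bodies of work lie behind the result.
The first removes bias by coupling.
Glynn and Rhee \cite{GR} estimated stationary means by telescoping sums along coupled chains, and Jacob, O'Leary and Atchad\'e \cite{JOA} developed the method for Markov chain Monte Carlo.
Douc, Jacob, Lee and Vats \cite{DJLV} used such couplings to estimate solutions of Poisson's equation.
In \cite{JOA,DJLV}, as in \cite{WR}, each summand is separated from the event that the chains are still apart by H\"older's inequality, which uses up some integrability.
Papp and Power \cite{PP} instead assume that the coupling contracts a metric, and bound each summand by the distance between the chains.

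The second body of work differentiates invariant distributions.
Its basic tool is a perturbation identity that goes back to Schweitzer \cite{S} for finite chains.
Hairer and Majda \cite[Theorem 2.3]{HMaj} and Rhee and Glynn \cite[Theorem 2.3]{RG} use this identity twice on general state spaces, first for continuity and then for the derivative.
A criterion that goes beyond geometrically ergodic chains is \cite[Theorem 4.1]{RG}.

The proof in \cite{WR}, which is the only earlier one we know, quotes this last criterion, the geometric ergodic theorem, and a moment inequality for martingales \cite{DFJ}.
Since the estimator contains one coupling inside another, that proof also performs the H\"older separation twice.
It therefore carries two spare exponents through a family of higher moment bounds \cite[Lemma 3]{WR}.

Our proof keeps the Lyapunov function and the indicator together.
The drift condition gives a linear recursion for the mean of their product, which therefore decays geometrically (Lemma \ref{lem:W}).
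This one estimate gives convergence to stationarity and controls the inner coupling, the outer coupling and the cost.
The three quoted results and both spare exponents are no longer needed.
Weighting the event of disagreement by a Lyapunov function is a familiar device in the study of convergence rates; see Douc, Moulines and Rosenthal \cite{DMR} and Hairer and Mattingly \cite{HMat}.
We also borrow the telescoping argument from \cite{GR,JOA} and the double use of the perturbation identity from \cite{HMaj,RG}.
Our contribution is the reduction of the whole theorem to that recursion.

Section \ref{sec:prelim} lists the assumptions and states two lemmas on coupled chains.
Section \ref{sec:main} describes the estimator and states the theorem.
Section \ref{sec:proofs} contains all the proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Coupled Markov chains}
Write $P:=P(\theta_0)$ and $\pi:=\pi(\theta_0)$.
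All functions below, and the diagonal of $\mathcal X\times\mathcal X$, are taken to be measurable.
Fix a kernel $\bar P$ on $\mathcal X\times\mathcal X$ such that $\bar P((x,y),\cdot)$ has marginals $P(x,\cdot)$ and $P(y,\cdot)$, and such that the diagonal is absorbing.
A \emph{coupled pair} is a Markov chain $(X_n,Z_n)_{n\ge0}$ with kernel $\bar P$.
Its meeting time is $\tau:=\inf\{n\ge0:X_n=Z_n\}$.
Given the joint past at time $n$, each coordinate continues as a $P$-chain from its current state.

For a lag $L\ge1$, the \emph{lagged chains} $(X,Y)$ are defined as follows.
Both $X_0$ and $Y_0$ have law $\mu_0$.
The chain $X$ takes $L$ steps alone under $P$, and then $(X_{n+L},Y_n)_{n\ge0}$ evolves as a coupled pair.
We set $\tau^L:=\inf\{i\ge L:X_i=Y_{i-L}\}$.

\subsection{Notation and Assumptions}
We write $P\phi(x):=\int\phi(y)P(x,dy)$ and $\mu\phi:=\int\phi\,d\mu$.
For a random variable $U$, let $\|U\|_a:=(\E|U|^a)^{1/a}$.
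The block $(X_m,\dots,X_n)$ is denoted by $X_{m:n}$, and $z\in\mathcal X$ is a fixed reference state.
The following assumptions are in force throughout.

\begin{assumption}\label{as:density}
There is an $\epsilon>0$ such that $P(\theta,x,dy)=p(\theta,x,y)P(x,dy)$ for $|\theta-\theta_0|<\epsilon$, where $p$ is differentiable in $\theta$ with derivative $p'$.
Put $\omega(x,y):=\sup_{|\theta-\theta_0|<\epsilon}|p'(\theta,x,y)|$.
\end{assumption}

\begin{assumption}\label{as:drift}
There are $V:\mathcal X\to[1,\infty)$, $\lambda\in(0,1)$ and $b<\infty$ such that $P(\theta)V\le\lambda V+b$ for $|\theta-\theta_0|<\epsilon$.
\end{assumption}

\begin{assumption}\label{as:start}
$\mu_0V<\infty$.
\end{assumption}

\begin{assumption}\label{as:tail}
There are $M<\infty$ and $\rho\in(0,1)$ such that a coupled pair started at any $(x,y)$ satisfies $\PP(\tau>n)\le M(V(x)+V(y))\rho^n$ for all $n\ge0$.
\end{assumption}

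\begin{assumption}\label{as:moment}
There are $s,q\in(2,\infty)$ with $1/s+1/q=1/2$, and $B<\infty$, such that for all $x$,
\[
    |f(x)|^s\le BV(x),\qquad \int\omega(x,y)^qP(x,dy)\le BV(x).
\]
\end{assumption}

Fix any $r$ with $\max(\lambda,\rho)<r<1$.
The letter $C$ denotes a finite constant that may change from line to line.
It may depend on the constants in the assumptions, on $r$, $L$, $V(z)$ and $\mu_0V$, and on the moment exponent in use.
It never depends on $n$, $k$, $x$, $\theta$ or the test function $\phi$.

\begin{remark}\label{rem:compare}
Each assumption follows from the one with the same number in \cite{WR}.
From the first two we have dropped the conditions on minorization, small sets, irreducibility and aperiodicity.
Assumption 5 of \cite{WR} reads like ours with $s=2p$ and $q=2p/(p-1)$ for some $p>1$, except that $f$ and $\omega$ are raised to the larger powers $\kappa s+\delta$ and $\kappa q$, where $\kappa>1$ and $\delta>0$.
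It implies ours because $V\ge1$ and $t^a\le1+t^{a'}$ for $t\ge0$ and $0<a\le a'$.
\end{remark}

\begin{remark}
Iterating Assumption \ref{as:drift} gives $P(\theta)^nV\le\lambda^nV+b/(1-\lambda)$. Hence
\begin{equation}\label{eq:V}
    P^nV\le CV,\qquad \pi(\theta)V\le \frac{b}{1-\lambda}\quad\text{for }|\theta-\theta_0|<\epsilon.
\end{equation}
For the second bound, invariance and Jensen's inequality give $\pi(\theta)(V\wedge N)\le\pi(\theta)\big((\lambda^nV+\frac b{1-\lambda})\wedge N\big)$; let $n\to\infty$ and then $N\to\infty$.
\end{remark}

\subsection{A Weighted Coupling Bound}
The following estimate drives the rest of the paper.

\begin{lemma}\label{lem:W}
Let $(X_n,Z_n)$ be a coupled pair with $w:=\E[V(X_0)+V(Z_0)]<\infty$, and set
\[
    W_n:=\big(V(X_n)+V(Z_n)\big)\ind(\tau\ge n).
\]
Then $\E W_n\le Cwr^n$ for all $n\ge0$.
Consequently, for every probability measure $\mu$ with $\mu V<\infty$,
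\begin{equation}\label{eq:erg}
    |\mu P^n\phi-\pi\phi|\le C(\mu V)\,r^n\qquad\text{whenever }|\phi|\le V.
\end{equation}
\end{lemma}
See Section \ref{pf:W} for the proof.

\subsection{Unbiased Estimation for Poisson's Equation}
Run a coupled pair from $(x,z)$ until it meets, and for a function $\phi$ put
\begin{equation}\label{eq:G}
    G^L_\phi(x):=\sum_{j\ge0}\big(\phi(X_{jL})-\phi(Z_{jL})\big),\qquad g^L_\phi(x):=\E\,G^L_\phi(x).
\end{equation}
The terms with $jL\ge\tau$ vanish.
This is the estimator of \cite{DJLV}, applied to the $L$-skeleton as in \cite{WR}.

\begin{lemma}\label{lem:G}
Let $a\ge1$ and $|\phi|^a\le V$. Then
\[
    |g^L_\phi(x)|^a\le\E|G^L_\phi(x)|^a\le CV(x)
    \qquad\text{and}\qquad
    g^L_\phi-P^Lg^L_\phi=\phi-\pi\phi.
\]
\end{lemma}
See Section \ref{pf:G} for the proof.
After rescaling by a constant, the lemma applies to $\phi=f$ with $a=s$.

\section{The Unbiased Derivative Estimator}\label{sec:main}
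\subsection{The derivative in terms of the $L$-skeleton chain}
Define the score of a block by
\[
    S(x_{0:L}):=\sum_{i=0}^{L-1}p'(\theta_0,x_i,x_{i+1}).
\]
The next formula is \cite[Theorem 2]{WR}, where the case $L=1$ is taken as a hypothesis on the strength of \cite{RG}.
In Section \ref{pf:rep} we derive it from the assumptions above, for all $L$ at once.

\begin{proposition}\label{prop:rep}
The function $\gamma$ is differentiable at $\theta_0$. For every $L\ge1$,
\[
    \gamma'(\theta_0)=\E_\pi\big[S(X_{0:L})\,g^L_f(X_L)\big],
\]
where $\E_\pi$ refers to a $P$-chain with initial law $\pi$.
\end{proposition}

\subsection{The estimator and the main theorem}
Proposition \ref{prop:rep} suggests attaching to each block the random variable
\[
    H(x_{0:L}):=S(x_{0:L})\,G^L_f(x_L).
\]
Given lagged chains $(X,Y)$ and a burn-in $k\ge0$, the estimator of Wang and Rhee is $H_2^{k,L}:=SE_k^L+BC_k^L$.
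Its singleton term and its bias correction are
\begin{align}
    SE_k^L&:=H(X_{k:k+L}),\\
    BC_k^L&:=\sum_{t=1}^{\lfloor(\tau^L-k)/L\rfloor}\Big(H(X_{k+tL:k+(t+1)L})-H(Y_{k+(t-1)L:k+tL})\Big),\label{eq:BC}
\end{align}
where an empty sum is zero.
Each evaluation of $H$ uses an auxiliary run which, conditionally on $(X,Y)$, is a coupled pair started from the last state of the block and $z$.
The joint law of the different auxiliary runs will play no role.
We measure computation time by the number of draws from $P$ and $\bar P$ and of evaluations of $f$ and $p'$.
Finally, let
\[
    \Gamma(x):=\E_x\big[H(X_{0:L})^2\big],
\]
where $\E_x$ refers to a $P$-chain started at $x$. This function is called $\Gamma_1^L$ in \cite{WR}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:density}--\ref{as:moment} hold, and let $k\ge0$, $L\ge1$ and $z\in\mathcal X$.
Then $\E H_2^{k,L}=\gamma'(\theta_0)$, the second moment of $H_2^{k,L}$ is finite, and its expected computation time is at most $C(k+1)$.
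Moreover,
\begin{equation}\label{eq:rates}
    \E\big[(BC_k^L)^2\big]\le Cr^k
    \qquad\text{and}\qquad
    \Big|\E\big[(SE_k^L)^2\big]-\pi\Gamma\Big|\le Cr^k,
\end{equation}
so both quantities tend to $0$ as $k\to\infty$.
\end{theorem}

The proof is given in Section \ref{pf:main}.
By Remark \ref{rem:compare}, Theorem \ref{thm:main} contains \cite[Theorem 4]{WR} and extends it to the endpoint $\kappa=1$, $\delta=0$.
Both theorems concern a fixed lag.
We do not track the dependence of $C$ on $L$, and so we do not revisit the separate question of tuning $L$, which is studied in \cite[Section 4]{WR}.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:W}}\label{pf:W}
\begin{proof}
The event $\{\tau\ge n+1\}=\{\tau>n\}$ is determined at time $n$.
Conditioning on the past at that time and using Assumptions \ref{as:drift} and \ref{as:tail}, we get
\[
    \E W_{n+1}=\E\big[\big(PV(X_n)+PV(Z_n)\big)\ind(\tau>n)\big]
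    \le\lambda\,\E W_n+2bMw\rho^n.
\]
Choose $c\ge1$ with $\lambda c+2bM\le cr$.
Since $\E W_0=w$ and $\rho<r$, induction gives $\E W_n\le cwr^n$.

For \eqref{eq:erg}, start the pair from $\mu\otimes\pi$, so that $w\le C\mu V$ by \eqref{eq:V}.
Then $\mu P^n\phi-\pi\phi=\E[\phi(X_n)-\phi(Z_n)]$, and $|\phi(X_n)-\phi(Z_n)|\le W_n$ because the chains agree from time $\tau$ on.
\end{proof}

\subsection{Proof of Lemma \ref{lem:G}}\label{pf:G}
\begin{proof}
Here $|\phi(X_n)-\phi(Z_n)|\le2W_n^{1/a}$ and $w=V(x)+V(z)\le CV(x)$.
By Lemma \ref{lem:W},
\[
    \sum_{j\ge0}\|\phi(X_{jL})-\phi(Z_{jL})\|_a\le2\sum_{j\ge0}(\E W_{jL})^{1/a}\le CV(x)^{1/a}.
\]
The moment bounds follow by the inequalities of Minkowski and Jensen.
The display also shows that the means of the partial sums in \eqref{eq:G}, namely $g_m(x):=\sum_{j<m}\big(P^{jL}\phi(x)-P^{jL}\phi(z)\big)$, converge to $g^L_\phi(x)$ and satisfy $|g_m|\le CV$.
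Now
\[
    g_m-P^Lg_m=\phi-P^{mL}\phi.
\]
Let $m\to\infty$, using dominated convergence on the left and \eqref{eq:erg} on the right.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rep}}\label{pf:rep}
\begin{proof}
For $0<|\eta|<\epsilon$, write $\pi_\eta:=\pi(\theta_0+\eta)$ and
\[
    D_\eta u(x):=\int\frac{p(\theta_0+\eta,x,y)-p(\theta_0,x,y)}{\eta}\,u(y)\,P(x,dy).
\]
Define $D_0$ in the same way, with $p'(\theta_0,x,y)$ in place of the quotient.
Suppose that $|u|^a\le CV$ for some $a\ge2$.
Since $1/q+1/a\le1$, the mean value theorem, H\"older's inequality, Assumption \ref{as:moment} and \eqref{eq:V} give
\begin{equation}\label{eq:D}
    |D_\eta u(x)|\le\int\omega(x,y)|u(y)|P(x,dy)\le CV(x)^{1/q+1/a}.
\end{equation}
If also $u-Pu=\phi-\pi\phi$, then the invariance of $\pi_\eta$ gives the perturbation identity
\begin{equation}\label{eq:pert}
    \pi_\eta\phi-\pi\phi=\pi_\eta(u-Pu)=\pi_\eta\big(P(\theta_0+\eta)u-Pu\big)=\eta\,\pi_\eta D_\eta u.
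\end{equation}
All these integrals are finite by \eqref{eq:V}.

First take any $\phi$ with $\phi^2\le V$, and let $u=g^1_\phi$.
Lemma \ref{lem:G} allows $a=2$ in \eqref{eq:D}, so $|D_\eta u|\le CV$.
Hence \eqref{eq:pert} and \eqref{eq:V} yield
\begin{equation}\label{eq:lip}
    |\pi_\eta\phi-\pi\phi|\le C|\eta|\qquad\text{uniformly over }|\phi|\le\sqrt V.
\end{equation}

Next take $\phi=f$ and $u=\sum_{j=0}^{L-1}P^jg^L_f$.
By Lemma \ref{lem:G}, $u-Pu=g^L_f-P^Lg^L_f=f-\pi f$.
The same lemma, Jensen's inequality and \eqref{eq:V} give $|u|^s\le CV$.
Thus \eqref{eq:D} with $a=s$ shows that $|D_\eta u|\le C\sqrt V$ uniformly in $\eta$.
Applying \eqref{eq:pert}, and then \eqref{eq:lip} to $D_\eta u/C$, we obtain
\[
    \frac{\gamma(\theta_0+\eta)-\gamma(\theta_0)}{\eta}
    =\pi_\eta D_\eta u=\pi D_\eta u+O(|\eta|)\longrightarrow\pi D_0u
    \qquad(\eta\to0).
\]
The limit holds by dominated convergence under $\pi(dx)P(x,dy)$, with dominating function $\omega(x,y)|u(y)|$.
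Finally, stationarity and the Markov property at time $i+1$ give
\[
    \pi D_0u=\sum_{i=0}^{L-1}\pi D_0P^{L-1-i}g^L_f
    =\sum_{i=0}^{L-1}\E_\pi\big[p'(\theta_0,X_i,X_{i+1})\,g^L_f(X_L)\big].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
\emph{One block.}
For a $P$-chain started at $x$, Assumption \ref{as:moment}, Lemma \ref{lem:G} and \eqref{eq:V} give
\[
    \|S(X_{0:L})\|_q\le\sum_{i=0}^{L-1}\big(BP^iV(x)\big)^{1/q}\le CV(x)^{1/q},
    \qquad
    \|G^L_f(X_L)\|_s\le CV(x)^{1/s}.
\]
Since $1/q+1/s=1/2$, H\"older's inequality yields $\Gamma\le CV$.
The function $h(x):=\E_xH(X_{0:L})$ therefore satisfies $|h|\le CV$, and $\pi h=\gamma'(\theta_0)$ by Proposition \ref{prop:rep}.
As $\E[(SE_k^L)^2]=\mu_0P^k\Gamma<\infty$, the second bound in \eqref{eq:rates} is an instance of \eqref{eq:erg}.

\smallskip
\emph{Second moment.}
Apply Lemma \ref{lem:W} to the coupled pair $(X_{n+L},Y_n)$.
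It has $\tau=\tau^L-L$ and $w=\mu_0P^LV+\mu_0V\le C$.
Substituting $n=k+(t-1)L$ in \eqref{eq:BC} gives $BC_k^L=\sum_{n\in I}\Delta_n$, where $I:=\{k,k+L,k+2L,\dots\}$ and
\[
    \Delta_n:=\big(H(X_{n+L:n+2L})-H(Y_{n:n+L})\big)\ind(\tau\ge n).
\]
Condition on $(X_{0:n+L},Y_{0:n})$.
The indicator is then known, and the two blocks are $P$-chains started at $X_{n+L}$ and $Y_n$.
Hence
\[
    \E\Delta_n^2\le2\,\E\big[\big(\Gamma(X_{n+L})+\Gamma(Y_n)\big)\ind(\tau\ge n)\big]\le C\,\E W_n\le Cr^n.
\]
It follows that $\|BC_k^L\|_2\le\sum_{n\in I}\|\Delta_n\|_2\le Cr^{k/2}$.
This proves the first bound in \eqref{eq:rates}, and shows that $H_2^{k,L}$ has a finite second moment.

\smallskip
\emph{Unbiasedness.}
The same conditioning gives
\[
    \E\Delta_n=\E\big[\big(h(X_{n+L})-h(Y_n)\big)\ind(\tau\ge n)\big]=\mu_0P^{n+L}h-\mu_0P^nh,
\]
where the indicator can be removed because $X_{n+L}=Y_n$ on $\{\tau<n\}$.
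Since $\sum_{n\in I}\E|\Delta_n|<\infty$, we may take expectations term by term.
The series telescopes, and by \eqref{eq:erg},
\[
    \E H_2^{k,L}=\mu_0P^kh+\sum_{n\in I}\E\Delta_n=\lim_{m\to\infty}\mu_0P^{k+mL}h=\pi h=\gamma'(\theta_0).
\]

\smallskip
\emph{Computation time.}
The lagged chains require at most $k+\tau+2L$ draws, and $\E\tau\le Mw/(1-\rho)$ by Assumption \ref{as:tail}.
For a block started at $x$, the same assumption bounds the mean length of the auxiliary run by $M(P^LV(x)+V(z))/(1-\rho)$.
So evaluating $H$ on that block costs at most $CV(x)$ in expectation.
Conditioning as before, the expected cost of all evaluations of $H$ is at most
\[
    C\mu_0P^kV+C\sum_{n\in I}\E W_n\le C.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{DFJ}
S.~W. Dharmadhikari, V.~Fabian and K.~Jogdeo.
Bounds on the moments of martingales.
\emph{Annals of Mathematical Statistics}, 39:1719--1723, 1968.

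\bibitem{DJLV}
R.~Douc, P.~E. Jacob, A.~Lee and D.~Vats.
Solving the Poisson equation using coupled Markov chains.
arXiv:2206.05691, 2022.

\bibitem{DMR}
R.~Douc, E.~Moulines and J.~S. Rosenthal.
Quantitative bounds on convergence of time-inhomogeneous Markov chains.
\emph{Annals of Applied Probability}, 14:1643--1665, 2004.

\bibitem{GR}
P.~W. Glynn and C.-H. Rhee.
Exact estimation for Markov chain equilibrium expectations.
\emph{Journal of Applied Probability}, 51A:377--389, 2014.

\bibitem{HMaj}
M.~Hairer and A.~J. Majda.
A simple framework to justify linear response theory.
\emph{Nonlinearity}, 23:909--922, 2010. arXiv:0909.4313.

\bibitem{HMat}
M.~Hairer and J.~C. Mattingly.
Yet another look at Harris' ergodic theorem for Markov chains.
arXiv:0810.2777, 2008.

\bibitem{JOA}
P.~E. Jacob, J.~O'Leary and Y.~F. Atchad\'e.
Unbiased Markov chain Monte Carlo methods with couplings.
\emph{Journal of the Royal Statistical Society, Series B}, 82:543--600, 2020.

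\bibitem{PP}
T.~P. Papp and S.~Power.
Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity.
arXiv:2612.07272, 2026.

\bibitem{RG}
C.-H. Rhee and P.~W. Glynn.
Lyapunov conditions for differentiability of Markov chain expectations: the absolutely continuous case.
arXiv:1707.03870, 2017.

\bibitem{S}
P.~J. Schweitzer.
Perturbation theory and finite Markov chains.
\emph{Journal of Applied Probability}, 5:401--413, 1968.

\bibitem{WR}
J.~Wang and C.-H. Rhee.
Unbiased derivative estimation for stationary mean of parameterized Markov chains.
arXiv:2606.11487, 2026.
\end{thebibliography}

\end{document}
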